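# Short Proofs of the Adversarial Transferability Bounds via Pointwise Loss Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

*Adversarial transferability* is the tendency of a perturbation designed for one classifier to mislead a second one. Yang et al. (2021) bounded its probability from below and from above in terms of gradient similarity and model smoothness. Two questions follow: *how little is needed to prove these bounds, and which hypotheses do the work?* We prove each bound, targeted and untargeted, in a few lines and with no loss in any constant. The targeted lower bound follows from inspecting a single input, which shows that its right-hand side is never positive. The targeted upper bound follows from a stronger inequality about one model, which uses neither smoothness nor gradient similarity. The untargeted lower bound reduces to a union bound. The lower bounds need a positive denominator, a condition that the original proofs use without stating it, and we show that they are false without it.

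## I. Introduction

Small input perturbations can change the predictions of neural networks [2], and a perturbation computed for one model often works against another [3]. Yang et al. [1] quantified this effect to motivate their Transferability Reduced Smooth (TRS) ensembles. Their main result is a two-sided bound on the probability that a targeted attack transfers (Theorems 1 and 2 of [1]). They also give untargeted counterparts (Theorems 3 and 4 of [1]).

The original proofs work with tail probabilities. For the lower bound, they turn attack effectiveness into a tail estimate and move that estimate to the second model. They then convert it into a bound on an expectation, and convert back by Markov's inequality. For the upper bound, they combine a lemma on angles, two Taylor expansions per model, a union bound, and two applications of Markov's inequality. *Are these steps needed? What do the bounds say once they are removed?*

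Our approach is to compare losses at one input before taking any probability. A classifier predicts a label of least loss, and this fact alone forces strong relations among the constants in the bounds.

**Contributions.**

1. We prove the targeted lower bound by averaging two inequalities that hold at one input. No tail estimate, expectation, union bound, or Markov inequality is used.
2. We prove a stronger targeted upper bound from one chain of three inequalities and one expectation. No Taylor expansion or angle is used.
3. We give short proofs of both untargeted bounds. We also treat two natural strengthenings of the targeted bounds, so the method does not depend on slack in the printed constants.

### Related Work

Adam et al. [4] and Demontis et al. [5] connected transferability with the alignment of input gradients. Yang et al. [1] formulated the four bounds studied here. Zhang et al. [6] restated the untargeted lower bound with model-specific curvature and made the positive denominator an explicit hypothesis. Wu and Chandrasekaran [7] applied that bound to watermark decoders under the same hypothesis. The analysis in [8] starts from the upper bound of [1] and separates the constants of the two models. These works adapt the bounds, and we know of no earlier simplification of the proofs.

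Several of our ingredients are borrowed. The Taylor estimate and the comparison of unit gradients appear in [1], and we rederive both below. Our proof of the targeted upper bound is an instance of the Lipschitz-margin argument from certified robustness, as in Hein and Andriushchenko [9] and Tsuzuku et al. [10]. Bounding the *sum* of two gradients by the law of cosines is an idea used for ensembles in [11]. Our proof of the untargeted upper bound condenses the strategy of [1]. To our knowledge, the single-input argument for the lower bounds is new, as is the reduction of the targeted upper bound to one model.

## II. Transferability of Adversarial Perturbation

We first recall the setting of [1] and then state the two targeted bounds. Theorems 1–4 keep their original numbers.

**Notations.** Let $\mathcal X\subseteq\mathbb R^d$ be the input space and $\mathcal Y$ a finite label set. Probabilities and expectations refer to benign data $(x,y)\sim\mathcal D$, and $\|\cdot\|$ is the Euclidean norm. The surrogate model is $\mathcal F$, the target model is $\mathcal G$, and $\mathcal H$ stands for either. Each model has a loss $\ell_{\mathcal H}:\mathcal X\times\mathcal Y\to[0,\infty)$, differentiable in the input, and predicts
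$$\mathcal H(x)\in\arg\min_{z\in\mathcal Y}\ell_{\mathcal H}(x,z).$$

**Definition 1 (Attack and Effectiveness).** An attack of radius $\epsilon$ maps each $x$ to $x'=x+\delta\in\mathcal X$, where $\delta$ depends on $x$ and $\|\delta\|\le\epsilon$. For $\alpha\in[0,1]$, a targeted attack with target $y_t$ is $(\alpha,\mathcal F)$-effective if $\Pr(\mathcal F(x')=y_t)\ge1-\alpha$. An untargeted attack is $(\alpha,\mathcal F)$-effective if $\Pr(\mathcal F(x')\ne y)\ge1-\alpha$.

We follow the conventions implicit in [1]. The segment from $x$ to $x'$ lies in $\mathcal X$, the displayed extrema exist, and gradients are nonzero wherever a formula divides by their norm.

### A. Model Characteristics

**Definition 2 (Risk and Empirical Risk).** The risk of $\mathcal H$ is $\eta_{\mathcal H}=\Pr(\mathcal H(x)\neq y)$. Its empirical risk is $\xi_{\mathcal H}=\mathbb E[\ell_{\mathcal H}(x,y)]$.

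**Definition 3 (Loss Gradient Similarity).** At an input $x$ and a label $z$, let $u_{\mathcal H}=\nabla_x\ell_{\mathcal H}(x,z)/\|\nabla_x\ell_{\mathcal H}(x,z)\|$. Let $\underline{\mathcal S}$ and $\overline{\mathcal S}$ be the infimum and supremum of $u_{\mathcal F}\cdot u_{\mathcal G}$ over $\mathcal X\times\mathcal Y$. We abbreviate
$$\gamma=\epsilon\sqrt{2-2\underline{\mathcal S}},\qquad \sigma=\sqrt{(1+\overline{\mathcal S})/2}\in[0,1].$$

**Definition 4 (Smoothness and Gradient Bound).** A model is $\beta$-smooth if $\nabla_x\ell_{\mathcal H}(\cdot,z)$ is $\beta$-Lipschitz for every $z$. It has gradient bound $B$ if $\|\nabla_x\ell_{\mathcal H}(x,z)\|\le B$ for all $x$ and $z$.

*What do these characteristics say about one perturbation?* A gradient bound gives, by the mean value theorem,
$$|\ell_{\mathcal H}(x',z)-\ell_{\mathcal H}(x,z)|\le\epsilon B.\tag{1}$$
Smoothness bounds the error of linearizing at $x$ by $\int_0^1\beta t\|\delta\|^2\,dt\le\beta\epsilon^2/2$. Equivalently,
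$$\frac{\ell_{\mathcal H}(x',z)-\ell_{\mathcal H}(x,z)-\beta\epsilon^2/2}{\|\nabla_x\ell_{\mathcal H}(x,z)\|}\le\delta\cdot u_{\mathcal H}\le\frac{\ell_{\mathcal H}(x',z)-\ell_{\mathcal H}(x,z)+\beta\epsilon^2/2}{\|\nabla_x\ell_{\mathcal H}(x,z)\|}.\tag{2}$$
Since $\|u_{\mathcal F}\pm u_{\mathcal G}\|^2=2\pm2\,u_{\mathcal F}\cdot u_{\mathcal G}$, the Cauchy–Schwarz inequality gives
$$|\delta\cdot u_{\mathcal F}-\delta\cdot u_{\mathcal G}|\le\gamma,\qquad \delta\cdot u_{\mathcal F}+\delta\cdot u_{\mathcal G}\le2\epsilon\sigma.\tag{3}$$
No other auxiliary result is needed.

### B. Definition of Adversarial Transferability

**Definition 5 (Transferability).** The targeted and untargeted transfer events are
$$\begin{aligned}
E_T&=\{\mathcal F(x)=\mathcal G(x)=y,\ \ \mathcal F(x')=\mathcal G(x')=y_t\},\\
E_U&=\{\mathcal F(x)=\mathcal G(x)=y,\ \ \mathcal F(x')\ne y,\ \ \mathcal G(x')\ne y\}.
\end{aligned}$$
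In [1] these are written $T_r(\mathcal F,\mathcal G,x,y_t)=1$ and $T_r(\mathcal F,\mathcal G,x)=1$.

### C. Lower Bound of Adversarial Transferability

**Theorem 1 (Targeted Lower Bound).** *Let $\mathcal F$ and $\mathcal G$ be $\beta$-smooth, and consider an $(\alpha,\mathcal F)$-effective targeted attack of radius $\epsilon$. Put*
$$c_{\mathcal F}=\max_{x\in\mathcal X}\frac{\min_{z}\ell_{\mathcal F}(x',z)-\ell_{\mathcal F}(x,y_t)+\beta\epsilon^2/2}{\|\nabla_x\ell_{\mathcal F}(x,y_t)\|},$$
$$c_{\mathcal G}=\min_{x\in\mathcal X}\frac{\min_{z}\ell_{\mathcal G}(x',z)-\ell_{\mathcal G}(x,y_t)-\beta\epsilon^2/2}{\|\nabla_x\ell_{\mathcal G}(x,y_t)\|}.$$
*If $\epsilon+c_{\mathcal G}>0$, then*
$$\Pr(E_T)\ge1-\alpha-\eta_{\mathcal F}-\eta_{\mathcal G}-R_T,\qquad R_T=\frac{\epsilon(1+\alpha)+(1-\alpha)(c_{\mathcal F}+\gamma)}{\epsilon+c_{\mathcal G}}.\tag{4}$$
*In fact, $R_T\ge1$.*

Inequality (4) is the bound of [1] with its two fractions combined. The proof is in Appendix C. One input at which the attack succeeds on $\mathcal F$ shows that $c_{\mathcal G}\le\epsilon$ and $c_{\mathcal G}\le c_{\mathcal F}+\gamma$, and a weighted average of these gives $R_T\ge1$.

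**Implications.** The right-hand side of (4) is at most $-\alpha-\eta_{\mathcal F}-\eta_{\mathcal G}$. The bound is therefore true, but it cannot certify transfer for any pair of models. The cause is that the inner minimum in $c_{\mathcal G}$ includes the label $y_t$. Proposition 5 proves the version that excludes it.

The condition $\epsilon+c_{\mathcal G}>0$ is not printed in [1]. The proof there needs it, because it applies Markov's inequality at the threshold $\epsilon+c_{\mathcal G}$. At zero the bound is undefined, and Appendix B gives a counterexample with a negative value.

### D. Upper Bound of Adversarial Transferability

**Theorem 2 (Targeted Upper Bound).** *Let $\mathcal F$ and $\mathcal G$ be $\beta$-smooth with gradient bound $B$, and consider a targeted attack of radius $\epsilon$. Put $\ell_{\min}=\min_{x\in\mathcal X}\min\{\ell_{\mathcal F}(x,y_t),\ell_{\mathcal G}(x,y_t)\}$. Whenever the denominator is positive,*
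$$\Pr(E_T)\le\frac{\xi_{\mathcal F}+\xi_{\mathcal G}}{\ell_{\min}-\epsilon B(1+\sigma)-\beta\epsilon^2}.\tag{5}$$
*In fact, without smoothness and assuming only $\ell_{\min}>\epsilon B$,*
$$\Pr(E_T)\le\frac{\min\{\xi_{\mathcal F},\xi_{\mathcal G}\}}{\ell_{\min}-\epsilon B}.\tag{6}$$

Inequality (5) is the bound of [1]. The proof is in Appendix D. A model that outputs $y_t$ at $x'$ has true-label loss at least $\ell_{\min}$ there, and hence at least $\ell_{\min}-\epsilon B$ at $x$.

**Implications.** Bound (6) is always at least as good as (5), and it contains neither $\beta$ nor $\overline{\mathcal S}$. So (5) follows from the robustness of either model alone. Gradient similarity does enter our proof when $\ell_{\min}$ is taken over benign inputs only (Proposition 6), but smoothness is unnecessary even then.

## III. Conclusion

All four transferability bounds of Yang et al. follow from comparing losses at a single input. The shorter proofs also show what the bounds contain. As printed, the targeted lower bound is never positive, and the targeted upper bound follows from a single-model estimate. The untargeted lower bound is positive only when every attack that fools the surrogate on a data point also fools the target. These conclusions concern the inequalities and do not affect the experimental results for TRS ensembles.

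---

Appendix A states the untargeted bounds. Appendix B discusses the sign conditions and two strengthenings, and the main proofs do not depend on it. Appendices C and D prove Theorems 1–4.

## Appendix A. Additional Results for Untargeted Attacks

### A. Lower Bound

**Theorem 3 (Untargeted Lower Bound).** *Let $\mathcal F$ and $\mathcal G$ be $\beta$-smooth, and consider an $(\alpha,\mathcal F)$-effective untargeted attack of radius $\epsilon$. Put*
$$c_{\mathcal F}=\min_{(x,y)\in\operatorname{supp}\mathcal D}\frac{\min_{z\ne y}\ell_{\mathcal F}(x',z)-\ell_{\mathcal F}(x,y)-\beta\epsilon^2/2}{\|\nabla_x\ell_{\mathcal F}(x,y)\|},$$
$$c_{\mathcal G}=\max_{(x,y)\in\operatorname{supp}\mathcal D}\frac{\min_{z\ne y}\ell_{\mathcal G}(x',z)-\ell_{\mathcal G}(x,y)+\beta\epsilon^2/2}{\|\nabla_x\ell_{\mathcal G}(x,y)\|}.$$
*If $\epsilon-c_{\mathcal G}>0$, then*
$$\Pr(E_U)\ge1-\alpha-\eta_{\mathcal F}-\eta_{\mathcal G}-R_U,\qquad R_U=\frac{\epsilon(1+\alpha)+(1-\alpha)(\gamma-c_{\mathcal F})}{\epsilon-c_{\mathcal G}}.\tag{7}$$
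*In fact, if $R_U<1$, then $\mathcal F(x')\ne y$ implies $\mathcal G(x')\ne y$ throughout $\operatorname{supp}\mathcal D$, and (7) holds with $R_U$ replaced by $0$.*

### B. Upper Bound

**Theorem 4 (Untargeted Upper Bound).** *Let $\mathcal F$ and $\mathcal G$ be $\beta$-smooth with gradient bound $B$, and consider an untargeted attack of radius $\epsilon$. Let $\ell_{\min}$ be the minimum of $\ell_{\mathcal H}(x,z)$ over both models, all $(x,y)\in\operatorname{supp}\mathcal D$, and all $z\ne y$. Whenever the denominator is positive,*
$$\Pr(E_U)\le\frac{\xi_{\mathcal F}+\xi_{\mathcal G}}{\ell_{\min}-\epsilon B(1+\sigma)-\beta\epsilon^2/2}.\tag{8}$$

The bound in [1] has $\beta\epsilon^2$ in place of $\beta\epsilon^2/2$, so it follows from (8).

## Appendix B. Discussion: Beyond the Printed Statements

**The sign conditions cannot be dropped.** Let $\mathcal X=[-1,1]$ and $\mathcal Y=\{-1,+1\}$. The logistic model with threshold $\theta$ has cross-entropy loss $\log(1+e^{-z(x-\theta)})$. Its derivative in $x$ has sign $-z$, has absolute value in $(0,1)$, and is $1/4$-Lipschitz. Any two such models therefore have $\beta=1/4$ and $\gamma=0$.

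Take $\theta=0$ for $\mathcal F$ and $\theta=3$ for $\mathcal G$. Let $\mathcal D$ be the point mass at $(-1/2,-1)$, and set $\epsilon=1$, $y_t=+1$, and $x'=\min\{x+1,1\}$. At the data point this is both the optimal targeted attack and the optimal untargeted attack. We have $\alpha=\eta_{\mathcal F}=\eta_{\mathcal G}=0$. Since $\mathcal G$ always predicts $-1$, we also have $\Pr(E_T)=\Pr(E_U)=0$.

Throughout $\mathcal X$, $\ell_{\mathcal G}(\cdot,+1)>2$ and $\ell_{\mathcal G}(\cdot,-1)<1$. Hence $c_{\mathcal G}<-1$ in Theorem 1 and $c_{\mathcal G}>1$ in Theorem 3, so both denominators are negative. Applying (2) at the data point gives $c_{\mathcal F}\ge-1$ and $c_{\mathcal F}\le1$, respectively, so both numerators are nonnegative. Thus $R_T,R_U\le0$, and (4) and (7) would each imply $0\ge1$.

**Stronger targeted statements.** The proofs of Theorems 1 and 2 use the fact that $c_{\mathcal G}$ involves all labels and $\ell_{\min}$ involves all inputs. Pointwise comparison still works when these ranges are narrowed.

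**Proposition 5.** *In Theorem 1, redefine $c_{\mathcal G}$ by restricting its inner minimum to $z\neq y_t$. If $\epsilon+c_{\mathcal G}>0$, then (4) still holds. If $c_{\mathcal G}>c_{\mathcal F}+\gamma$, it holds with $R_T$ replaced by $0$.*

*Proof.* Use (2) with the label $y_t$. If $\mathcal F(x')=y_t$, then $c_{\mathcal F}\ge\delta\cdot u_{\mathcal F}\ge-\epsilon$. If $\mathcal G(x')\ne y_t$, then $c_{\mathcal G}\le\delta\cdot u_{\mathcal G}\le\epsilon$.

If both happen at some input, (3) gives $c_{\mathcal G}\le\min\{\epsilon,c_{\mathcal F}+\gamma\}$, so $R_T\ge1$ and (4) holds. Otherwise every success on $\mathcal F$ is a success on $\mathcal G$, and the union bound gives $\Pr(E_T)\ge1-\alpha-\eta_{\mathcal F}-\eta_{\mathcal G}$. This implies (4), because either $\alpha=1$ or $c_{\mathcal F}\ge-\epsilon$, and so $R_T\ge0$. The condition $c_{\mathcal G}>c_{\mathcal F}+\gamma$ excludes the first case. ∎

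**Proposition 6.** *Let both models have gradient bound $B$, and put $K=B\max\{1,2\sigma\}$. Suppose that $\ell_{\mathcal F}(x,y_t)\ge m$ and $\ell_{\mathcal G}(x,y_t)\ge m$ almost surely on $E_T$, where $m>\epsilon K$. Then*
$$\Pr(E_T)\le\frac{\xi_{\mathcal F}+\xi_{\mathcal G}}{2(m-\epsilon K)}.$$

Since $K\le B(1+\sigma)$, this improves (5) by a factor of at least two, even when $\ell_{\min}$ is taken over benign inputs only.

*Proof.* Let $L=\ell_{\mathcal F}+\ell_{\mathcal G}$. Its gradient is $a u_{\mathcal F}+b u_{\mathcal G}$ with $(a,b)\in[0,B]^2$. The norm of this vector is convex in $(a,b)$ and at most $K$ at the four corners, so $\|\nabla_xL\|\le K$. Almost surely on $E_T$,
$$L(x,y)\ge L(x',y)-\epsilon K\ge L(x',y_t)-\epsilon K\ge L(x,y_t)-2\epsilon K\ge2(m-\epsilon K).$$
Since $L\ge0$, taking expectations proves the claim. ∎

## Appendix C. Proof of Transferability Lower Bound (Theorems 1 and 3)

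**Proof of Theorem 1.** Take the unit gradients at the label $y_t$. At every input, $\min_z\ell_{\mathcal G}(x',z)\le\ell_{\mathcal G}(x',y_t)$, so the left half of (2) gives
$$c_{\mathcal G}\le\delta\cdot u_{\mathcal G}\le\epsilon.$$
If $\alpha<1$, some input has $\mathcal F(x')=y_t$, and hence $\min_z\ell_{\mathcal F}(x',z)=\ell_{\mathcal F}(x',y_t)$. At that input, (3) and the right half of (2) give
$$c_{\mathcal G}\le\delta\cdot u_{\mathcal G}\le\delta\cdot u_{\mathcal F}+\gamma\le c_{\mathcal F}+\gamma.$$
Therefore $c_{\mathcal G}\le\alpha\epsilon+(1-\alpha)(c_{\mathcal F}+\gamma)$, including when $\alpha=1$. Adding $\epsilon$ and dividing by $\epsilon+c_{\mathcal G}$ gives $R_T\ge1$. The right-hand side of (4) is then nonpositive, so (4) holds. ∎

**Proof of Theorem 3.** Take $(x,y)\in\operatorname{supp}\mathcal D$ and the unit gradients at the label $y$.

- If $\mathcal F(x')\ne y$, then $\min_{z\ne y}\ell_{\mathcal F}(x',z)\le\ell_{\mathcal F}(x',y)$, so (2) gives $c_{\mathcal F}\le\delta\cdot u_{\mathcal F}\le\epsilon$.
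- If $\mathcal G(x')=y$, then $\min_{z\ne y}\ell_{\mathcal G}(x',z)\ge\ell_{\mathcal G}(x',y)$, so (2) gives $c_{\mathcal G}\ge\delta\cdot u_{\mathcal G}\ge-\epsilon$.

Suppose both happen at some point of the support. Then $-c_{\mathcal G}\le\epsilon$, and $-c_{\mathcal G}\le\gamma-c_{\mathcal F}$ by (3). Averaging with weights $\alpha$ and $1-\alpha$ gives $R_U\ge1$, so (7) holds.

Otherwise $\mathcal F(x')\ne y$ implies $\mathcal G(x')\ne y$ on the support, and
$$\Pr(E_U)=\Pr\big(\mathcal F(x)=\mathcal G(x)=y,\ \mathcal F(x')\ne y\big)\ge1-\eta_{\mathcal F}-\eta_{\mathcal G}-\alpha.$$
Either $\alpha=1$, or the first item applies at some point and gives $c_{\mathcal F}\le\epsilon$. In both cases $R_U\ge0$, so (7) follows. ∎

## Appendix D. Proof of Transferability Upper Bound (Theorems 2 and 4)

**Proof of Theorem 2.** Fix either model $\mathcal H$. On $E_T$ we have $\mathcal H(x')=y_t$, so by (1),
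$$\ell_{\mathcal H}(x,y)\ \ge\ \ell_{\mathcal H}(x',y)-\epsilon B\ \ge\ \ell_{\mathcal H}(x',y_t)-\epsilon B\ \ge\ \ell_{\min}-\epsilon B.$$
The loss is nonnegative, so taking expectations gives $\xi_{\mathcal H}\ge(\ell_{\min}-\epsilon B)\Pr(E_T)$. This proves (6). Enlarging the numerator and shrinking the denominator gives (5). ∎

**Proof of Theorem 4.** Fix $(x,y)\in E_U\cap\operatorname{supp}\mathcal D$ and take the unit gradients at the label $y$. By (3), one of the models, say $\mathcal H$, has $\delta\cdot u_{\mathcal H}\le\epsilon\sigma$. Let $z=\mathcal H(x')$, so that $z\ne y$. By (1) and the left half of (2),
$$\ell_{\min}-\epsilon B\ \le\ \ell_{\mathcal H}(x',z)\ \le\ \ell_{\mathcal H}(x',y)\ \le\ \ell_{\mathcal H}(x,y)+\epsilon B\sigma+\beta\epsilon^2/2.$$
Both losses are nonnegative, so almost surely on $E_U$ the sum $\ell_{\mathcal F}(x,y)+\ell_{\mathcal G}(x,y)$ is at least the denominator of (8). Taking expectations proves (8). ∎
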